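\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\corr}{\operatorname{Corr}}
\newcommand{\mse}{\operatorname{MSE}}
\newcommand{\LS}{\widehat M^{LS}_n}
\newcommand{\CV}{\widehat M^{CV}_n}
\newtheorem{theorem}{Theorem}
\newtheorem{defin}{Definition}

\title{\textbf{An estimated control variate can beat the optimal one:
least-squares estimation of a Moment Generating Function at extreme arguments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Control variates for the empirical Moment Generating Function are analysed with the optimal coefficient but computed with a least-squares estimate of it. We determine the variance of the computed estimator at large arguments. For bounded sources with extreme value index below $-1$, it explodes past a sharp threshold. For unbounded sources, it can be smaller than that of every unbiased estimator, by a power of the sample size or by an infinite factor.

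\section{Introduction}\label{sec:intro}
Let $(T_i,S_i)_{i\le n}$ be i.i.d.\ copies of a pair made of a target $T$ and a source $S$. For $u>0$, write $\tilde T=e^{uT}$ and $\tilde S=e^{uS}$. The Moment Generating Function (MGF) $M(u)=\E\tilde T$ is to be estimated, and $G(u)=\E\tilde S$ is known. If $\widehat M_n(u)$ and $\widehat G_n(u)$ denote the empirical MGFs, the optimal control variate estimator is
\[
\CV(u)=\widehat M_n(u)+w_{opt}(u)\big(G(u)-\widehat G_n(u)\big),\qquad
w_{opt}(u)=\cov(\tilde T,\tilde S)/\var(\tilde S).
\]
It multiplies the variance of $\widehat M_n(u)$ by $1-\corr(\tilde T,\tilde S)^2$.

\citet{BMBN} study this factor as $u\to\infty$, for variables with finite upper endpoints. They find that a gain persists only under asymptotic dependence and equal Extreme Value Indices (EVI). They also show that $w_{opt}(u)$ degenerates when the endpoints differ, and they suggest that this hinders its estimation.

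In practice $w_{opt}(u)$ is replaced by a least-squares slope. \emph{At large $u$, is the variance of $\CV(u)$ a lower limit for the estimator that is actually computed, and when is it a good approximation?}

Existing theory treats the estimation of the coefficient as harmless or as a small loss. For a normal response and control, it inflates the variance by $(n-2)/(n-3)$ \citep{LMW}. For a fixed law with finite variances, it leaves the limit distribution unchanged \citep{Nelson,GS}. \citet{PS} extend this equivalence in probability to triangular arrays, and \citet{Li} prove consistency of an estimated coefficient in a rare-event limit. \citet{Mani} compute the finite-sample loss exactly under sample splitting, with fourth moments and a known control variance. None of these results gives the variance of the least-squares estimator when $u$ grows with $n$, or when $\tilde S$ has infinite variance.

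We first prove a finite-sample bound that needs no tail or dependence assumption. We then obtain matching lower bounds for three types of tails.
\begin{itemize}
\item For a bounded source with EVI at least $-1$, the optimal variance is reached whenever $\widehat G_n(u)$ has vanishing relative variance. If the EVI is below $-1$, the variance switches from optimal to exponentially large at an explicit value of $u/n$.
\item For Gaussian-like tails, we find the exact exponent of the variance. The estimated coefficient can gain a power of $n$ under asymptotic independence, where the optimal one gains nothing.
\item For exponential tails, estimating the coefficient can double the range of $u$ on which the variance is finite.
\end{itemize}

Several earlier ideas are related. Estimating a known quantity can help in importance sampling \citep{HYE}, and so can explicit truncation \citep{Ionides}. \citet{KM} tame a heavy-tailed target by screening with a control of known mean. \citet{MdV} study the tails of a regression slope under heavy-tailed inputs. \citet{Mourtada} relates least-squares risk to small sample covariances, and \citet{Jonsson} studies the moments of Student's statistic for a fixed law. To our knowledge, the bound, the threshold and the gains obtained here are new.

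Section~\ref{sec:cv} gives the general bound, Section~\ref{sec:asymp} treats the three types of tails, and Section~\ref{sec:ex} works out examples. Proofs are in Appendix~\ref{sec:proofs}.

\section{Variance reduction with an estimated coefficient}\label{sec:cv}
Throughout, $M(u)$ and $G(u)$ are finite, the distribution function $F^S$ of $S$ is continuous, and $n\ge5$. We write $\E[X;E]$ for $\E[X\mathbf 1_E]$.

\begin{defin}[Least-squares MGF estimator]
Let
\[
\LS(u)=\widehat M_n(u)+\widehat w\,\big(G(u)-\widehat G_n(u)\big),\qquad
\widehat w=\frac{\sum_i\tilde T_i\,(\tilde S_i-\widehat G_n(u))}{\sum_i(\tilde S_i-\widehat G_n(u))^2}.
\]
This estimator is biased, so we assess it by its mean squared error (MSE), through the ratio
\[
R_n(u)=\mse\big(\LS(u)\big)\big/\var\big(\widehat M_n(u)\big).
\]
\end{defin}

Adding a constant to $S$ leaves $\LS(u)$ unchanged. Adding $a$ to $T$ multiplies $\LS(u)$, $\widehat M_n(u)$ and $M(u)$ by $e^{ua}$. Hence $R_n(u)$ does not depend on the location of either variable. A mismatch of endpoints rescales $\widehat w$ and $w_{opt}(u)$ alike and cannot by itself cause instability.

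Our benchmark is the following known bound \citep[compare][]{ZBC}, whose short proof is recalled in Section~\ref{sec:prelim}. If $\widehat M$ is unbiased for $M(u)$ under every joint law with the given source marginal, then
\begin{equation}\label{eq:floor}
\var(\widehat M)\ \ge\ \tfrac1n\,\E\big[\var(\tilde T\mid S)\big].
\end{equation}
``Unbiased'' has this meaning below. The bound covers every fixed coefficient, including $w_{opt}(u)$, and every fixed function of $S$ used as a control.

The error of $\LS(u)$ is governed by two quantities that depend only on the source.

\begin{defin}[Student factor and discount]\label{def:K}
Let $Z_i=\tilde S_i-G(u)$, with mean $\bar Z_m$ over the first $m$ observations. Put
\[
K_n=1+\E\left[\frac{\big(\sum_{i\le n-3}Z_i\big)^2}{\sum_{i\le n-3}(Z_i-\bar Z_{n-3})^2}\right],\qquad
\pi_n(s)=\min\left\{1,\ n\,\E\min\left(1,\frac{Z_1^2}{(e^{us}-G(u))^2}\right)\right\}.
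\]
\end{defin}

\begin{theorem}\label{th:main}
We have $\PP(\pi_n(S)<1)\le 1/n$. If $K_n<\infty$, then for all real $a,w$, with $\varepsilon=\tilde T-a-w\tilde S$,
\begin{equation}\label{eq:main}
\mse\big(\LS(u)\big)^{1/2}\le 16\left(\frac{K_n}{n}\,\E\big[\varepsilon^2\pi_n(S)\big]\right)^{1/2}
+\big|\E[\varepsilon;\pi_n(S)<1]\big|.
\end{equation}
In particular, $\mse(\LS(u))\le 289\,K_n\var(\CV(u))$ when $\tilde T$ and $\tilde S$ have finite variances.
\end{theorem}

The proof is in Section~\ref{sec:pmain}. The two quantities act in opposite directions. The factor $K_n$ is large when a sample may miss the upper tail of the source, because the fitted line is then extrapolated far away to reach $G(u)$. The discount $\pi_n(s)$ is small when $s$ is much larger than the rest of the sample. Such a point determines the slope, and the correction then cancels its contribution to $\widehat M_n(u)$, whatever its own ratio $\tilde T/\tilde S$. A fixed coefficient achieves this cancellation for one ratio only.

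\section{Extremal behaviour of the least-squares estimate}\label{sec:asymp}
From now on $F^S$ is H\"older continuous, with any positive exponent. This controls near-ties in the denominator of $\widehat w$.

\subsection{Finite endpoint}
Let $S$ be bounded, with upper endpoint $s^*$ and EVI $\gamma^S<0$, in the sense that $\PP(s^*-S\le y)\sim c_S\,y^{-1/\gamma^S}$ as $y\downarrow0$ for some $c_S>0$. Define
\[
k_n=n\,u^{1/\gamma^S},\qquad I(y)=-\log F^S(s^*-y),\qquad \tau^*=\inf_{y>0}\frac{I(y)}{2y}.
\]
Up to a constant, $k_n$ is the expected number of source values within $1/u$ of $s^*$. The relative variance of $\widehat G_n(u)$ is of order $1/k_n$. If $\gamma^S<-1$, then $0<\tau^*<\infty$.

\begin{theorem}\label{th:bounded}
Let $n\to\infty$ and $u=u_n\to\infty$.
\begin{enumerate}
\item[(i)] Suppose that $k_n\to\infty$, and that either $\gamma^S\ge-1$ or $\limsup u/n<\tau^*$. Then, uniformly over all targets with $M(2u)<\infty$,
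\[
\E\big[(\LS(u)-\CV(u))^2\big]\le o(1)\,\var\big(\CV(u)\big).
\]
\item[(ii)] Suppose that $T$ is continuous and bounded above, and that the copula of $(T,S)$ has an almost everywhere positive density. If $u/n\to\tau\in(0,\infty]$, then
\[
\frac1n\log R_n(u)\ \longrightarrow\ \sup_{y>0:\ I(y)<\infty}\{2\tau y-I(y)\}.
\]
The same holds with the variance in place of the MSE. The limit is positive if and only if $\tau>\tau^*$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:pbounded}. The condition $k_n\to\infty$ is the leverage condition of \citet{PS}, and it always makes the two estimators equivalent in probability. Theorem~\ref{th:bounded} shows that it also suffices for the variance if and only if $\gamma^S\ge-1$. Below $-1$, equivalence in probability lasts while $u=o(n^{|\gamma^S|})$, but the variance already explodes at $u=\tau^*n$. This happens even with equal endpoints, equal EVIs and asymptotic dependence.

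\subsection{Gaussian-like tails}
Assume now that $(T,S)$ has a bounded density $f$ such that
\begin{equation}\label{eq:gauge}
-\log f(t,s)\sim c_0\,g(t,s)\qquad\text{as }|t|+|s|\to\infty .
\end{equation}
Here $g$ is continuous, positive away from the origin and homogeneous of degree $p>1$. The constant $c_0>0$ is chosen so that $\min_xg(x,1)=1$. This is the description of extremal dependence by a gauge function \citep{NW}. Set
\[
\ell=(\log n/c_0)^{1/p},\qquad u=\beta\,\frac{\log n}{\ell},\qquad 0<\beta\le p .
\]
The largest source value is close to $\ell$. The empirical MGF of the source obeys a law of large numbers for $\beta<p$, and a central limit theorem for $\beta<p/2$ \citep{BBM}. Define $J(y)=0$ for $y<0$ and
\[
J(y)=\Big(\min_{0\le z\le y}\{z^p-1+2\beta(y-z)\}\Big)_+\quad(y\ge0),\qquad
\kappa=\frac12\max_{0\le z\le1}\{1-z^p+2\beta z\}.
\]
Note that $\kappa\ge\beta$, with equality if and only if $\beta\ge p/2$.

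\begin{theorem}\label{th:gauge}
Under \eqref{eq:gauge}, for each fixed $\beta\in(0,p]$,
\[
\frac{\log R_n(u)}{\log n}\ \longrightarrow\
\max_{x,y}\{2\beta x-g(x,y)-J(y)\}-\max_{x,y}\{2\beta x-g(x,y)\}.
\]
The same holds with the variance in place of the MSE. The limit is negative if and only if every maximiser of $2\beta x-g(x,y)$ satisfies $y>\kappa/\beta$. In contrast, every unbiased estimator has variance at least $n^{-o(1)}\var(\widehat M_n(u))$.
\end{theorem}

The proof is in Section~\ref{sec:pgauge}. For $\beta\ge p/2$ the criterion has a simple meaning. A power of $n$ is gained exactly when the observations that dominate $\E[\tilde T^2]$ have a source value beyond the usual sample maximum, on the scale $\ell$. Neither asymptotic dependence nor equal margins are required.

\subsection{Exponential tails}
Finally, let $S$ be bounded below, with $\bar F^S(s)=1-F^S(s)\sim c_Se^{-s}$ as $s\to\infty$. Then $G(u)$ is finite for $u<1$, but $\tilde S$ has infinite variance for $u\ge1/2$.

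\begin{theorem}\label{th:exp}
Fix $u\in(1/2,1)$ and let $q_n=\min\{1/n,\bar F^S(S)\}$. There are positive constants $c_1,c_2,n_0$, depending only on $u$ and $F^S$, such that for every target and all $n\ge n_0$,
\begin{align*}
c_1\,\E\big[\var(\tilde T\mid S)\,q_n\big]&\le\var\big(\LS(u)\big)\le\mse\big(\LS(u)\big)\\
&\le c_2\Big(\E\big[\tilde T^2q_n\big]+\E\big[\tilde T;\bar F^S(S)\le 1/n\big]^2\Big).
\end{align*}
\end{theorem}

The proof is in Section~\ref{sec:pexp}. Compared with \eqref{eq:floor}, the factor $1/n$ has become $q_n$. In particular, the variance is finite as soon as $\E[e^{2uT-S}]<\infty$.

\section{Worked examples}\label{sec:ex}
\paragraph{Generalized Pareto margins.}
\citet{BMBN} use a Gumbel copula, scale $0.1$ and EVIs $-0.5$ or $-3.5$. For $\gamma^S=-0.5$, the optimal variance is reached whenever $u\to\infty$ with $u=o(\sqrt n)$. For $\gamma^S=-3.5$, we have $\PP(s^*-S\le y)=(35y)^{2/7}$, so
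\[
\tau^*=\frac{35}2\min_{0<z<1}\frac{-\log(1-z)}{z^{7/2}}\approx58 .
\]
The variance explodes at $u\approx58n$, although $k_n\to\infty$ for all $u=o(n^{7/2})$.

\paragraph{Gaussian pairs.}
Let $T,S$ be jointly normal with standard margins and correlation $\rho\in(-1,1)$. They are asymptotically independent, and
\[
\frac{\E\var(\tilde T\mid S)}{\var(\tilde T)}=\frac{e^{u^2}-e^{\rho^2u^2}}{e^{u^2}-1}\longrightarrow1 .
\]
By \eqref{eq:floor}, no unbiased estimator gains even a constant factor as $u\to\infty$.

In Theorem~\ref{th:gauge} we have $p=2$, $u=\beta\sqrt{(\log n)/2}$ and $g(x,y)=y^2+(x-\rho y)^2/(1-\rho^2)$. Hence $\max_x\{2\beta x-g\}=\beta^2-(y-\rho\beta)^2$. If $\rho\beta\le1$, then $J(\rho\beta)=0$. Otherwise $J(y)=y^2-1$ on $[1,\rho\beta]$, and $(y-\rho\beta)^2+J(y)$ is smallest at $y=1$ because $\rho\beta\le2$. Therefore
\[
R_n(u)=n^{-(\rho\beta-1)_+^2+o(1)},\qquad 0<\beta\le2 .
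\]
The relative error $\mse(\LS(u))/M(u)^2$ then has exponent $\beta^2/2-1-(\rho\beta-1)_+^2$.

Write $n=e^{au^2}$ with $a=2/\beta^2\ge1/2$, and let $\rho>1/\sqrt2$. An unbiased estimator needs $a>1$ for its relative MSE to vanish. The relative MSE of $\LS(u)$ vanishes when
\[
a>\tfrac12+\rho\sqrt{1-\rho^2},
\]
and diverges when the inequality is reversed. For $\rho=0.99$, estimating the coefficient lowers the required sample size from $e^{u^2}$ to about $e^{0.64u^2}$.

\paragraph{Exponential margins.}
Let $T,S$ be standard exponential, with a Gumbel copula of parameter $\theta>1$, and let $1/2<u<1$. Section~\ref{sec:pgumbel} shows that every unbiased estimator has infinite variance, while for large $n$
\begin{equation}\label{eq:gumbel}
\mse\big(\LS(u)\big)\asymp n^{2u-2}\ \text{ if }u<\theta/2,\qquad
\mse\big(\LS(u)\big)=\infty\ \text{ if }u\ge\theta/2 .
\end{equation}
For $\theta\ge2$, the limit of finite variance thus moves from $u=1/2$ to $u=1$, where the MGF itself becomes infinite.

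\section{Discussion}
At large $u$, the factor $1-\corr(\tilde T,\tilde S)^2$ bounds the performance of the computed estimator neither from above nor from below. Large losses come from the Student factor, and the gains found here come from the discount. Both depend only on the source, so they can be evaluated before any target value is observed. The gains are possible because $\LS(u)$ is biased. By \eqref{eq:floor}, any modification that restores exact unbiasedness gives them up.

These results concern second moments. In the explosive regime and in the regimes with a gain, second moments can be driven by rare samples and need not describe the typical error. We do not claim that $\LS(u)$ is best among biased estimators. We have not treated the fine behaviour at $u/n=\tau^*$, nor approximate control variates, in which $G(u)$ is itself estimated.

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{sec:proofs}
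We drop the argument $u$ and write $A=\tilde T$, $B=\tilde S$ and $Z=B-G$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

\subsection{Regression weights and auxiliary bounds}\label{sec:prelim}
For a sample of size $m\ge2$, let $B_{\max}=\max_iB_i$ and
\[
D=\sum_iZ_i,\qquad V=\sum_iZ_i^2,\qquad Q=V-D^2/m,\qquad H=D/\sqrt Q .
\]
Thus $K_n=1+\E H^2$ for $m=n-3$. A prime means that observation 1 is removed. With $d=Z_1-D'/(m-1)$,
\[
Q=Q'+\tfrac{m-1}m\,d^2,\qquad D=\tfrac m{m-1}D'+d .
\]
Cauchy--Schwarz gives $H^2\le(\frac m{m-1})^2H'^2+\frac m{m-1}$, so
\begin{equation}\label{eq:loo}
1+H^2\le3(1+H'^2)\qquad(m\ge3).
\end{equation}

\emph{Weights.} For $m=n$ we have $\LS=\frac1n\sum_i\omega_iA_i$, where
\begin{equation}\label{eq:w}
\omega_i=1-\frac{D(Z_i-D/n)}Q=\frac{V-DZ_i}Q,\qquad
\omega_1=\frac{V'-D'Z_1}Q=\frac{Q'-D'd}Q .
\end{equation}
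The term $Z_1^2$ cancels in the numerator of $\omega_1$. Also $\sum_i\omega_i=n$ and $\sum_i\omega_iZ_i=0$. Conditioning on $S_1,\dots,S_n$, and using $Q\le V$, gives
\begin{equation}\label{eq:low}
\var(\LS)\ge\frac1n\E\big[\omega_1^2\var(A_1\mid S_1)\big],\qquad
|\omega_1|\ge\frac{|V'-D'Z_1|}{V'+Z_1^2}.
\end{equation}

\emph{The denominator.} For any family of disjoint pairs $\{i,j\}$,
\begin{equation}\label{eq:pairs}
Q\ge\tfrac12\sum_{\{i,j\}}(B_i-B_j)^2 .
\end{equation}
In particular $Q\ge\frac12B_{\max}^2(1-e^{-u\Delta})^2$, where $\Delta=\max_iS_i-\min_iS_i$. If $F^S$ is H\"older with exponent $\delta$, then $\PP(\Delta\le x)\le(Cx^\delta)^{j-1}$ for each $j\le m$. Hence, for every $q<\infty$,
\begin{equation}\label{eq:range}
\big\|B_{\max}/\sqrt Q\big\|_q\le C_q\qquad\text{for all }m\ge m_0(q)\text{ and }u\ge1/2 .
\end{equation}

\emph{The Student factor.} For any $b>0$,
\begin{equation}\label{eq:split}
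D=\sum_i\big(B_i\mathbf 1_{B_i\le b}-\E[B;B\le b]\big)-m\E[B;B>b]+\sum_iB_i\mathbf 1_{B_i>b}.
\end{equation}
With $v=m\E[B^2;B\le b]$, the first sum has fourth moment at most $3v^2+b^2v$. The last sum is at most $B_{\max}$ times a binomial variable of mean $m\PP(B>b)$. By \eqref{eq:range}, for large $m$ and $u\ge1/2$,
\begin{equation}\label{eq:student}
\|H\|_2\le C\big(b+\sqrt v+m\E[B;B>b]\big)\|Q^{-1/2}\|_4+C\big(1+m\PP(B>b)\big).
\end{equation}

\emph{Proof of \eqref{eq:floor}.} Assume $\var(\widehat M)<\infty$, and let $h=\min(A,L)-\E[\min(A,L)\mid S]$. For small $|\lambda|$, the law $(1+\lambda h)\,d\PP$ has the same source marginal. Differentiating the unbiasedness identity at $\lambda=0$ gives $\E[\widehat M\sum_ih_i]=\E[Ah]$. Moreover $\E[Ah]\ge\E h^2$, because $A-\min(A,L)$ and $\min(A,L)$ are both nondecreasing in $A$. Cauchy--Schwarz yields $n\var(\widehat M)\ge\E h^2$. Let $L\to\infty$. \qed

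\subsection{Proof of Theorem~\ref{th:main}: the finite-sample bound}\label{sec:pmain}
The discount is a continuous nonincreasing function of $|Z|$, so $\{\pi_n(S)<1\}=\{|Z|>b_n\}$ for some $b_n$. For $z>b_n$ we have $n\PP(|Z|\ge z)\le n\E\min(1,Z^2/z^2)<1$. Hence $n\PP(|Z|>b_n)\le1$.

Write $\varepsilon=\xi+\zeta$, with $\xi=\varepsilon\mathbf 1_{|Z|\le b_n}$ and $\zeta=\varepsilon\mathbf 1_{|Z|>b_n}$. By \eqref{eq:w},
\[
\LS-M=-\E\zeta+\frac1n\sum_i(\xi_i-\E\xi)-\frac D{nQ}\sum_i(Z_i-D/n)\xi_i+\frac1n\sum_i\omega_i\zeta_i .
\]
The second term has second moment at most $\E\xi^2/n$. The square of the third is at most $n^{-2}H^2\sum_i\xi_i^2$. Three applications of \eqref{eq:loo} give $\E[H^2\mid T_1,S_1]\le27K_n$. The third term therefore has second moment at most $27K_n\E\xi^2/n$.

Let $N=\#\{i:|Z_i|>b_n\}$. The square of the last term is at most $n^{-2}N\sum_i\omega_i^2\zeta_i^2$. We use \eqref{eq:w} and Cauchy--Schwarz, together with $Q\ge(Q'+d^2)/2$, $Q'\le V'$ and $Z_1^2\le2(V'+d^2)$. They give
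\[
\omega_1^2\le4(1+H'^2)\frac{Q'}{Q'+d^2}\le4(1+H'^2)\frac{V'}{V'+d^2}
\le8(1+H'^2)\sum_{j\ge2}\min\Big(1,\frac{Z_j^2}{Z_1^2}\Big).
\]
In the $j$th summand, let a double prime denote removal of observations $1$ and $j$. Then
\[
N(1+H'^2)\le3(2+N'')(1+H''^2),
\]
and the right side is independent of these two observations. By \eqref{eq:loo}, $\E(1+H''^2)\le3K_n$. Removing in turn each observation counted by $N''$ gives
\[
\E[N''(1+H''^2)]\le n\PP(|Z|>b_n)\cdot3K_n\le3K_n .
\]
On $\{|Z_1|>b_n\}$ we obtain $\E[N\omega_1^2\mid T_1,S_1]\le216K_n\pi_n(S_1)$. The last term thus has second moment at most $216K_n\E[\zeta^2\pi_n(S)]/n$.

Now $\E\xi^2+\E[\zeta^2\pi_n(S)]=\E[\varepsilon^2\pi_n(S)]$ and $(1+\sqrt{27})^2+216<16^2$. The triangle inequality and Cauchy--Schwarz give \eqref{eq:main}. For the last claim, take $\varepsilon=A-M-w_{opt}Z$ and use $|\E\zeta|^2\le\E\varepsilon^2/n$. \qed

\subsection{Proof of Theorem~\ref{th:bounded}: finite endpoint}\label{sec:pbounded}
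By shift invariance, take $s^*=0$. Put $Y=-S$, $\alpha=-1/\gamma^S$ and $k=k_n$. Then $B=e^{-uY}\le1$, $|Z|\le1$, $G\asymp u^{-\alpha}$ and $n\E Z^2\le Ck$. For a sample of size $m$ with minimum $Y_{\min}$,
\begin{equation}\label{eq:min}
H^2=D^2\,\frac{B_{\max}^2}Q\,e^{2uY_{\min}},\qquad \PP(Y_{\min}>y)=e^{-mI(y)} .
\end{equation}

\emph{Part (i).} Let $\varepsilon=A-M-w_{opt}Z$ and $\sigma^2=\E\varepsilon^2=n\var(\CV)$. Then
\[
\LS-\CV=-\frac{DW}{nQ},\qquad W=\sum_iZ_i\varepsilon_i-\frac Dn\sum_i\varepsilon_i .
\]
We must show that $\E[D^2W^2/Q^2]\le o(1)\,n\sigma^2$. For any centred function $\eta$ of one observation,
\[
\E\Big[D^2\Big(\sum_i\eta_i\Big)^2\Big]\le n\E[Z^2\eta^2]+3n^2\,\E Z^2\,\E\eta^2\le Ckn\,\E\eta^2 .
\]
Apply this to $\eta=Z\varepsilon$ and $\eta=\varepsilon$, and use $|D/n|\le1$. We get $\E[D^2W^2]\le Ckn\sigma^2$. For any fixed $c'>0$, the event $\{Q\ge c'k\}$ thus contributes $O(n\sigma^2/k)$.

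On its complement, use $W^2\le Q\sum_i\varepsilon_i^2$, $Q'\le Q$ and \eqref{eq:loo}. The contribution is at most
\begin{equation}\label{eq:bad}
3n\sigma^2\,\E\big[1+H'^2;\,Q'<c'k\big].
\end{equation}
A given pair satisfies $Y_i\le1/u$ and $Y_j\ge2/u$ with probability at least $cu^{-\alpha}$. By \eqref{eq:pairs} and Chernoff's bound, $\PP(Q'<c'k)\le e^{-ck}$ if $c'$ is small enough.

Next we check that $\E e^{2quY'_{\min}}=O(1)$ for some $q>1$, using the tail formula in \eqref{eq:min}.
\begin{itemize}
\item If $\limsup u/n<\tau^*$, there is $q'>1$ such that $(n-1)I(y)\ge2q'uy$ for all $y$ and all large $n$. Any $q\in(1,q')$ works.
\item If $\alpha\ge1$, note that $I(y)\ge cy^\alpha$ for all $y>0$, since $Y$ is bounded. For large $n$ and $uy\ge1$, we get $(n-1)I(y)\ge ck(uy)^\alpha\ge8uy$. So $q=2$ works.
\end{itemize}
Rosenthal's inequality gives $\|D'\|_r\le C_r\sqrt k$ for every $r$. By \eqref{eq:range}, \eqref{eq:min} and H\"older's inequality, $\|H'^2\|_{q_0}=O(k)$ for $1<q_0<q$. The expectation in \eqref{eq:bad} is therefore $O(ke^{-ck})$, which tends to zero. No constant depends on the target.

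\emph{Part (ii), upper bound.} Let $\tau<\infty$. Theorem~\ref{th:main} gives $R_n\le289K_n$. By \eqref{eq:range} and \eqref{eq:min} with $m=n-3$, for each $q>1$ and large $n$,
\[
K_n\le1+C_qn^2\Big(1+\int_0^{\|Y\|_\infty}2qu\,e^{2quy-(n-3)I(y)}\,dy\Big)^{1/q}.
\]
Take logarithms, divide by $n$, and let $n\to\infty$ and then $q\downarrow1$. This gives the stated bound, because $\sup_y\{2\tau y-I(y)\}$ is nonnegative and Lipschitz in $\tau$.

\emph{Part (ii), lower bound.} Shift $T$ so that its endpoint is $0$, which gives $\var(A)\le1$. Let $\bar B=\widehat G_n(u)$. If $B_1=B_{\max}$, then $Q\le n\bar B(B_1-\bar B)$. If also $\bar B\le G$, then \eqref{eq:w} yields
\[
\omega_1=1+\frac{n(G-\bar B)(B_1-\bar B)}Q\ge\frac G{\bar B}.
\]
Fix $y>0$ in the support of $Y$ with $I(y)<\infty$, and a small $\delta>0$. Consider the event that $|Y_1-y|<\delta$ and $Y_j>y+\delta$ for all $j\ge2$. On it, $\bar B\le e^{-u(y-\delta)}\le G$ for large $u$, so $\omega_1\ge Ge^{u(y-\delta)}$. Moreover,
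\[
\var(A\mid S)\ge(e^{-u\delta}-e^{-2u\delta})^2\,\PP(T>-\delta\mid S)\,\PP(T<-2\delta\mid S),
\]
and both conditional probabilities are almost surely positive. By \eqref{eq:low},
\[
\frac{\var(\LS)}{\var(\widehat M_n)}\ge c\,u^{-2\alpha}\exp\big\{2u(y-2\delta)-(n-1)I(y+\delta)\big\}.
\]
Let $n\to\infty$ and then $\delta\downarrow0$. The exponential rate is at least $2\tau y-I(y)$, also when $\tau=\infty$. A point $y$ in a gap of the support can be moved to the right end of the gap without changing $I(y)$. The supremum over the support is therefore the full supremum. \qed

\subsection{Proof of Theorem~\ref{th:gauge}: Gaussian-like tails}\label{sec:pgauge}
When $(T,S)=(x\ell,y\ell)$, we have $A=n^{\beta x}$ and $B=n^{\beta y}$. Also $u\to\infty$ and $e^u=n^{o(1)}$. By \eqref{eq:gauge}, $f(x\ell,y\ell)=n^{-g(x,y)+o(1)}$ locally uniformly away from the origin, and $f(t,s)\le Ce^{-c(|t|^p+|s|^p)}$. In particular $S$ has a bounded density. Laplace's method gives
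\[
\E\,n^{h(T/\ell,S/\ell)}=n^{\max(h-g)+o(1)}
\]
for continuous $h$ of at most linear growth, with the corresponding upper bound on closed sets. We use this repeatedly, together with $\min_xg(x,y)=y^p$ for $y\ge0$.

Let $y_1=\kappa/\beta\ge1$ and $z_0=(2\beta/p)^{1/(p-1)}$. The minimum defining $J(y)$ is attained at $z=\min(y,z_0)$. Directly from the definitions,
\begin{equation}\label{eq:J}
J(y)>0\iff y>y_1,\qquad J(y)\le y^p-1\ \ (y\ge1),\qquad J(y)\le2(\beta y-\kappa)\ \ (y\ge y_1).
\end{equation}
Since $\beta\le p$, the maximum of $\beta y-y^p$ over $y\ge0$ is attained in $(0,1]$. Hence, for large $n$,
\begin{equation}\label{eq:G}
G\le n^{\beta-c},\qquad nG^2\le n^{2\kappa-c}.
\end{equation}

\emph{Step 1: $K_n=n^{o(1)}$.} Let $n-3\le m\le n$ and $b=n^\kappa$. Laplace's method gives
\[
m\E[B^2;B\le b]\le n^{2\kappa+o(1)},\qquad m\E[B;B>b]\le n^{\kappa+o(1)},\qquad m\PP(B>b)\le n^{o(1)} .
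\]
The first bound uses that either $y_1=1$ or $z_0<1$. The second uses that $\beta y-y^p$ decreases on $[1,\infty)$.

Fix $y\in(0,1)$. Among $\lfloor m/2\rfloor$ disjoint pairs, count those with one source value above $y\ell$ and the other below $y\ell/2$. This count is binomial with mean $n^{1-y^p+o(1)}$. By \eqref{eq:pairs}, $Q\ge n^{1-y^p+2\beta y-o(1)}$ outside an event of probability at most $e^{-n^c}$. By \eqref{eq:range}, the variable $Q^{-1/2}\le(B_{\max}/\sqrt Q)/B_1$ has an eighth moment bounded by a power of $n$, so the exceptional event is negligible. Optimising in $y$ gives $\|Q^{-1/2}\|_4\le n^{-\kappa+o(1)}$. Now \eqref{eq:student} proves the claim.

For each $\delta>0$, we have $B_{\max}\le n^{\beta+\delta}$ with probability tending to one. The estimates above, \eqref{eq:split}, \eqref{eq:G} and Markov's inequality then show that, for each $\delta>0$, with probability tending to one,
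\begin{equation}\label{eq:typ}
n^{\kappa-\delta}\le\sqrt V\le n^{\kappa+\delta},\qquad |D|\le n^{\kappa+\delta}.
\end{equation}

\emph{Step 2: upper bound.} Apply Theorem~\ref{th:main} with $\varepsilon=A$. For $y\ge y_1$, \eqref{eq:G} gives $n^{\beta y}-G\ge n^{\beta y}/2$. Hence, by \eqref{eq:J} and \eqref{eq:G},
\[
\pi_n(y\ell)\le8n\,\E\,n^{-2\beta(y-S/\ell)_+}+8nG^2n^{-2\beta y}\le n^{-J(y)+o(1)},
\]
locally uniformly in $y$. As $\pi_n\le1$ everywhere, it follows that
\[
\E[A^2\pi_n(S)]\le n^{\Psi+o(1)},\qquad \Psi=\max_{x,y}\{2\beta x-g(x,y)-J(y)\}.
\]
By \eqref{eq:G}, $n\PP(Z>G)\to\infty$, so $b_n>G$ for large $n$. Thus $\{\pi_n(S)<1\}$ is an upper tail event of $S$ with probability at most $1/n$. It is contained in $\{S\ge(1-o(1))\ell\}$, whence
\[
n\,\E[A;\pi_n(S)<1]^2\le n^{\max_{x,\,y\ge1}\{2\beta x-2g(x,y)+1\}+o(1)}\le n^{\Psi+o(1)} .
\]
The last step uses $g(x,y)-1\ge y^p-1\ge J(y)$. We conclude that $n\mse(\LS)\le n^{\Psi+o(1)}$.

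\emph{Step 3: lower bound.} Fix $(x,y)\ne(0,0)$ with $y\ne y_1$, and let $E_y=[y\ell,y\ell+1]$. Then
\begin{equation}\label{eq:box}
\E[\var(A\mid S);S\in E_y]\ge\int_{E_y}\inf_a\int_{x\ell}^{x\ell+1}(e^{ut}-a)^2f(t,s)\,dt\,ds
\ge n^{2\beta x-g(x,y)-o(1)} .
\end{equation}
We claim that $\E[\omega_1^2\mid S_1]\ge n^{-J(y)-o(1)}$, uniformly for $S_1\in E_y$. In each case below we use the second inequality of \eqref{eq:low}, and \eqref{eq:typ} with $\delta$ small.
\begin{itemize}
\item Let $y<y_1$. Then $|Z_1|\le n^{\kappa-c}$. With probability tending to one, $|D'Z_1|+Z_1^2=o(V')$, so $|\omega_1|\ge1/2$.

\item Let $y>y_1$ and $\beta\ge p/2$, so that $\kappa=\beta$ and $z_0\ge1$. Fix $z\in(1,y)$. For $j\ge2$, consider the event that $S_j\in E_z$ and that the sample without observations $1$ and $j$ satisfies \eqref{eq:typ}. These events are disjoint, with total probability $n^{1-z^p-o(1)}$. On the $j$th one, $D'\sim Z_j$, $V'\sim Z_j^2$ and $Z_j=o(Z_1)$. Thus $|\omega_1|\ge n^{-\beta(y-z)-o(1)}$. Let $z\to\min(y,z_0)$.

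\item Let $y>y_1$ and $\beta<p/2$, so that $z_0<1$ and $J(y)=2(\beta y-\kappa)$. We have $n\E B^r=n^{\phi(r)+o(1)}$, where $\phi(r)=1+\max_{z\ge0}(r\beta z-z^p)$. Here $\phi(2)=2\kappa$ and $\phi'(2)=\beta z_0<\kappa$, so $\phi(r)<r\kappa$ for some $r>2$. With \eqref{eq:G}, this gives $\var(D')=n^{2\kappa+o(1)}$ and Lyapunov's condition for $D'$. Hence $|D'|\ge n^{\kappa-\delta}$ with probability tending to one. Then $V'=o(|D'Z_1|)$ and $V'=o(Z_1^2)$, so $|\omega_1|\ge n^{\kappa-\beta y-2\delta}$. Let $\delta\downarrow0$.
\end{itemize}
The claim, \eqref{eq:box} and \eqref{eq:low} give $n\var(\LS)\ge n^{2\beta x-g(x,y)-J(y)-o(1)}$. By continuity, the supremum of this exponent over the admissible $(x,y)$ is $\Psi$.

Finally, \eqref{eq:box} and Laplace's method show that $\E\var(A\mid S)$, $\var(A)$ and $\E A^2$ all equal $n^{\max(2\beta x-g)+o(1)}$. This gives the limit and, by \eqref{eq:floor}, the statement on unbiased estimators. The sign criterion follows from \eqref{eq:J}, since both maxima are attained. \qed

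\subsection{Proof of Theorem~\ref{th:exp}: exponential tails}\label{sec:pexp}
Here $\PP(B>x)\sim c_Sx^{-1/u}$ with $1<1/u<2$. For $b=n^u$ and $n-3\le m\le n$, integration of this tail gives
\[
m\E[B^2;B\le b]\le Cb^2,\qquad m\E[B;B>b]\le Cb,\qquad m\PP(B>b)\le C .
\]
Since $S$ is bounded below, $e^{-S}\le C\bar F^S(S)$. So $1/B_{\max}$ is at most a constant times the $u$th power of the minimum of $m$ uniform variables. This gives $\|1/B_{\max}\|_8\le C/b$, and then $\|Q^{-1/2}\|_4\le C/b$ by \eqref{eq:range}. By \eqref{eq:student}, $K_n\le C$ for large $n$.

\emph{Upper bound.} We have $\E\min(1,Z^2/z^2)\le C|z|^{-1/u}$. Treating $B\ge2G$ and $B<2G$ separately, we get $\pi_n(S)\le Cnq_n$. For large $n$ we have $b_n>G$, so $\{\pi_n(S)<1\}\subset\{\bar F^S(S)\le1/n\}$. Apply Theorem~\ref{th:main} with $\varepsilon=A$.

\emph{Lower bound.} The variable $B_{\max}/b$ is bounded in probability. By the estimates above and \eqref{eq:split}, so are $D/b$ and $\sqrt V/b$. Choose $L\ge1$ such that a sample of size $n-2$ satisfies $\max(|D|,\sqrt V)\le Lb$ with probability at least $1/2$.

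Given $S_1$, let $r=10\max(|Z_1|,Lb)$. For $j\ge2$, consider the event that $Z_j\ge r$ and that the sample without observations $1$ and $j$ satisfies this bound. These events are disjoint, with total probability at least
\[
\tfrac{n-1}2\,\PP(Z\ge r)\ge cn\,r^{-1/u}\ge c\min\{1,n\bar F^S(S_1)\}.
\]
On the $j$th event, $V'-D'Z_1\ge0.89Z_j^2$ and $V'+Z_1^2\le1.02Z_j^2$, so $|\omega_1|\ge0.8$. Conclude with \eqref{eq:low}. \qed

\subsection{Proof of \eqref{eq:gumbel}: the Gumbel copula}\label{sec:pgumbel}
The variables $U_1=e^{-T}$ and $U_2=e^{-S}=\bar F^S(S)$ are uniform, and $A=U_1^{-u}$. With $\hat x=-\log(1-x)$,
\[
\PP(U_1>x,U_2>y)=\exp\{-(\hat x^\theta+\hat y^\theta)^{1/\theta}\}.
\]
Differentiation shows that the joint density is at least $(\theta-1)(\hat x\hat y)^{\theta-1}(\hat x^\theta+\hat y^\theta)^{1/\theta-2}$. For $x\le y\le1/2$, this is at least $cx^{\theta-1}y^{-\theta}$. Substituting $x=yz$, we obtain for $y\le1/2$
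\[
\var(A\mid U_2=y)\ge c\,y^{-2u}\inf_a\int_0^1(z^{-u}-a)^2z^{\theta-1}\,dz .
\]
The infimum is positive, and it is infinite if $2u\ge\theta$. Since $2u>1$, the bound \eqref{eq:floor} is infinite. The lower bound of Theorem~\ref{th:exp} is at least $cn^{2u-2}$, and it is infinite if $2u\ge\theta$.

Now let $1<2u<\theta$. Concavity gives $(\hat x^\theta+\hat y^\theta)^{1/\theta}-\hat y\le\hat x^\theta\hat y^{1-\theta}$, so
\[
\PP(U_1\le x,U_2>y)\le C\min(x,\,x^\theta y^{1-\theta}).
\]
Integrating against $x^{-2u-1}dx$ yields $\E[A^2;U_2>y]\le Cy^{1-2u}$. Therefore
\[
\E[A^2q_n]=\int_0^{1/n}\E[A^2;U_2>y]\,dy\le Cn^{2u-2},\qquad
\E[A;U_2\le1/n]\le\int_0^{1/n}x^{-u}\,dx\le Cn^{u-1}.
\]
The upper bound of Theorem~\ref{th:exp} completes the proof. \qed

\end{document}
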